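# Caps, ramps and cube roots: An elementary proof of the limit law for the modal direction under rotational symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Milasevic and Nolan (1997) found the cube-root limit law for the center of the smallest spherical cap holding a fraction $\alpha$ of a sample. This paper gives an elementary proof. We assume a rotationally symmetric density, a unique minimal cap centered on the axis, and a positive derivative of the density, as a function of height, at the rim of that cap. The cap indicators are replaced by ramps of width $1/n$, which leaves the estimator unchanged. A single moment inequality then gives both the rate and the tightness of the local process. Neither Vapnik–Chervonenkis theory nor a general cube-root theorem is used. The original requirements of a twice differentiable density, $\alpha\le 1/2$ and dimension $p\ge3$ are not needed.

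*Key words:* Modal direction, directional data, minimal caps, cube-root rates, Kolmogorov's criterion.

*AMS subject classification:* Primary 62H11; secondary 62H12, 62G20, 60F17.

## 1 Background

Estimators defined by counting observations in a moving set often converge at the rate $n^{-1/3}$. Chernoff (1964) showed this for the best placed interval of fixed length. Kim and Pollard (1990) built a general theory on maximal inequalities for empirical processes and applied it to the center of the shorth. Nolan (1991) treated the excess-mass ellipsoid, and Davies (1992) the minimum volume ellipsoid. Berthet and Einmahl (2022) obtained set-valued limits for estimators of convex level sets under bracketing or Vapnik–Chervonenkis conditions.

The spherical version is the main result, Proposition 4, of Milasevic and Nolan (1997). Theirs is the only earlier proof of it known to us. It uses stochastic equicontinuity to replace the random opening of the cap by its limit, and then applies the main theorem of Kim and Pollard. The drift is found by differentiating a rotated integral twice. The covariance is found by differentiating the area of a lens, which is computed by spherical trigonometry.

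The proof below keeps the familiar order of consistency, rate and limit, but does without these tools. Its starting point is that the inequalities defining a minimal cap survive averaging over the opening. After averaging, the empirical process has continuous paths and satisfies Kolmogorov's criterion at every scale, uniformly in $n$. Both geometric constants then come from the formula for the first moment of a cap.

Several ingredients have precedents. Smoothing empirical and partial sum processes to obtain Hölder paths was studied by Hamadouche (1998, 2000). Controlling an estimator through moments of increments is the method of Ibragimov and Has'minskii (1981). Magnifying a boundary layer appears in Khmaladze and Weil (2008), and Berthet and Einmahl (2022) linearize the density in such a layer. Our Lemma 3 is the classical dyadic argument of Kolmogorov and Chentsov. Our Lemma 4 is a case of Lemma 2.6 of Kim and Pollard, proved here by a variant of the tilting argument of Pimentel (2014); see also López and Pimentel (2016).

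## 2 Caps on the hypersphere

Fix $p\ge2$ and $0<\alpha<1$. Let $S$ be the unit sphere of $R^p$ and let $C(u,t)=\{z\in S:u'z\ge t\}$ for $u\in S$. For a distribution $F$ on $S$, write $F(u,t)$ for the mass of this cap and $Fh$ for the integral of a function $h$.

**Definition 1** *Let $t_0$ be the largest $t$ such that $F(u,t)\ge\alpha$ for some $u\in S$. A minimal $\alpha$-cap of $F$ is a cap $C(u,t_0)$ of mass at least $\alpha$.*

The largest $t$ exists because $F(u,t)$ is upper semicontinuous on $S\times[-1,1]$. If $F$ has a density, a minimal cap has mass exactly $\alpha$, and $|t_0|<1$.

Let $X_1,X_2,\dots$ be independent with law $F$, and let $F_n$ be the empirical measure of the first $n$ of them. Let $C(u_n,t_n)$ be any measurably chosen minimal $\alpha$-cap of $F_n$. All we shall use about it is that

$$F_n(u,t)<\alpha\le F_n(u_n,t_n)\qquad\text{for all }u\in S,\ t>t_n. \tag{1}$$

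Let $\kappa_q$ be the volume of the unit ball of $R^q$, so that $\kappa_0=1$ and $Area(S^{q-1})=q\kappa_q$. Given an axis $u$, write $z=\tau u+\sqrt{1-\tau^2}\,w$, with $w$ in the unit sphere $S^{p-2}$ of $u^\perp$. Surface measure is then

$$dz=(1-\tau^2)^{(p-3)/2}\,d\tau\,dw, \tag{2}$$

where $dw$ is counting measure if $p=2$. Since $w$ integrates to zero, integration over $t\le\tau\le1$ gives the first moment of a cap:

$$\int_{C(u,t)}z\,dz=\kappa_{p-1}(1-t^2)^{(p-1)/2}\,u. \tag{3}$$

## 3 Asymptotic properties

Throughout, $F$ has a density and a unique minimal $\alpha$-cap $C(u_0,t_0)$. This is the condition $F\in\mathcal M_\alpha(u_0)$ of Milasevic and Nolan. We first need their consistency result, which is reproved in Section 4.

**Proposition 1** *If $F(u_0,t)>\alpha$ for all $t<t_0$, then $(u_n,t_n)\to(u_0,t_0)$ almost surely.*

Suppose now that the density is $f(u_0'z)$ and that $f'(t_0)$ exists and is positive. Then $f(t_0)>0$, because $f\ge0$. Put $r=\sqrt{1-t_0^2}$ and define the positive constants

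$$c=\kappa_{p-2}\,r^{p-2}f(t_0),\qquad \lambda=\kappa_{p-1}\,r^{p-1}f'(t_0),\qquad g=(p-1)\kappa_{p-1}\,r^{p-3}f(t_0).$$

Let $Z$ be a continuous centered Gaussian process on $R^{p-1}$ with covariance

$$\Gamma(x,y)=c\,(|x|+|y|-|x-y|).$$

Thus $Z(0)=0$, and $Z(x)-Z(y)$ has variance $2c|x-y|$. Identify $u_0^\perp$ with $R^{p-1}$ by an orthonormal basis.

**Proposition 2** *Let $p\ge2$ and $0<\alpha<1$. Suppose that $F$ has density $f(u_0'z)$, that $C(u_0,t_0)$ is its unique minimal $\alpha$-cap, and that $f$ is differentiable at $t_0$ with $f'(t_0)>0$. Then $Z(x)-\frac\lambda2|x|^2$ almost surely has a unique maximizer $x_{max}$, and*

$$n^{1/3}(I_p-u_0u_0')u_n\xrightarrow{\mathcal L}x_{max}.$$

**Corollary 1** *Under the same assumptions,*

$$2n^{2/3}(1-u_0'u_n)\xrightarrow{\mathcal L}|x_{max}|^2\qquad\text{and}\qquad\sqrt n\,(t_n-t_0)\xrightarrow{\mathcal L}\mathcal N\big(0,\alpha(1-\alpha)/g^2\big).$$

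For $p\ge3$ we have $\kappa_{p-2}=Area(S^{p-3})/(p-2)$ and $\kappa_{p-1}=Area(S^{p-2})/(p-1)$. Hence $\Gamma$ is the kernel of Milasevic and Nolan, and $-\lambda I_{p-1}$ is their matrix $U$. Proposition 2 therefore contains their Proposition 4 in full. The normal limit for $t_n$ is a by-product. Their separate result on $t_n$ without rotational symmetry is neither used nor reproved.

The only limit theorems taken for granted are the strong law, the Lindeberg central limit theorem, and the basic facts of weak convergence in Billingsley (1999). We also use that a finite convex function on $R^d$ is differentiable Lebesgue almost everywhere.

## 4 Proofs

**Proof of Proposition 1**

Apply the strong law to a countable dense set of continuous functions on $S$. It shows that, almost surely, $F_n\to F$ weakly. Caps have $F$-null boundaries, so on this event $F_n(u,t)\to F(u,t)$ for every cap.

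For $t<t_0$ we then have $F_n(u_0,t)>\alpha$ eventually. By (1), $\liminf t_n\ge t_0$. Let $(u,t)$ be a limit point of $(u_n,t_n)$ and let $\eta>0$. Infinitely many of the caps $C(u_n,t_n)$ lie in $C(u,t-\eta)$, so $F(u,t-\eta)\ge\alpha$. Letting $\eta\downarrow0$ gives $F(u,t)\ge\alpha$. Since $t\ge t_0$, uniqueness forces $(u,t)=(u_0,t_0)$. $\square$

**Proof of Proposition 2**

Take $u_0=(0,\dots,0,1)'$. The letter $K$ denotes finite constants that do not depend on $n$. By (2), the density of $u_0'X_1$ is continuous at $t_0$ with value $g$, so

$$F(u_0,t_0+s)=\alpha-gs+o(s). \tag{4}$$

In particular, Proposition 1 applies.

Index the caps near $C(u_0,t_0)$ by $a=(x,s)\in R^{p-1}\times R$, with $|a|\le1/2$:

$$u(x)=\big(x,\sqrt{1-|x|^2}\big),\qquad \ell_a(z)=u(x)'z-t_0-s,\qquad C_a=\{z\in S:\ell_a(z)\ge0\}.$$

Then $|\ell_a(z)-\ell_b(z)|\le2|a-b|$. Fix $\rho>0$ so that $[t_0-12\rho,t_0+12\rho]$ lies in $(-1,1)$ and $f$ is bounded on it. The first lemma contains all the geometry.

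**Lemma 1**

*i) For $|a|,|b|\le2\rho$, both the area and the $F$-measure of $C_a\triangle C_b$ are at most $K|a-b|$.*

*ii) As $a=(x,s)\to0$, $\;F(C_a)=F(u_0,t_0+s)-\frac\lambda2|x|^2+o(|a|^2)$.*

*iii) For fixed $x,y$, as $\epsilon\downarrow0$, $\;\epsilon^{-1}F(C_{(\epsilon x,0)}\triangle C_{(\epsilon y,0)})\to2c|x-y|$.*

*Proof:* i) If $z\in C_a\triangle C_b$, then zero lies between $\ell_a(z)$ and $\ell_b(z)$. Hence

$$|\ell_a(z)|\le2|a-b|,\qquad |z_p-t_0|=|\ell_0(z)|\le2|a|+2|a-b|. \tag{5}$$

By (2), the first inequality confines $z$ to a band of area at most $K|a-b|$. By the second, the density is bounded there.

ii) Let $b=(0,s)$. On $C_a\triangle C_b$, which has area $O(|a|)$, (5) gives uniformly

$$f(z_p)=f(t_0)+f'(t_0)(z_p-t_0)+o(|a|).$$

Integrate this against $1_{C_a}-1_{C_b}$. The constant terms cancel because the two caps have equal area. The linear term is given by (3), and so

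$$F(C_a)-F(C_b)=f'(t_0)\,\kappa_{p-1}\big(1-(t_0+s)^2\big)^{(p-1)/2}\big(\sqrt{1-|x|^2}-1\big)+o(|a|^2).$$

The right side is $-\frac\lambda2|x|^2+o(|a|^2)$.

iii) Use (2) with axis $u_0$ and substitute $\tau=t_0+\epsilon h$. By (5), $h$ stays bounded on the symmetric difference. For fixed $(h,w)$ we have $\epsilon^{-1}\ell_{(\epsilon x,0)}(z)\to h+rx'w$. By dominated convergence, the required limit is

$$f(t_0)r^{p-3}\iint\big|1\{h\ge-rx'w\}-1\{h\ge-ry'w\}\big|\,dh\,dw=f(t_0)r^{p-2}\int_{S^{p-2}}|(x-y)'w|\,dw.$$

The last integral equals $2\kappa_{p-2}|x-y|$. This is immediate for $p=2$, and otherwise follows from (3) for a hemisphere of $S^{p-2}$. $\square$

We now introduce the ramps. For $n\ge1/\rho$ and $a=(x,s)$ with $|a|\le\rho$, let

$$\psi_a(z)=\int_0^1 1\{z\in C_{(x,s-h/n)}\}\,dh=\min\{1,\,(1+n\ell_a(z))_+\}.$$

The second expression is Lipschitz in $a$, and Lemma 1(i) applies under the integral in the first. Therefore

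$$|\psi_a-\psi_b|\le\min\{1,2n|a-b|\},\qquad F|\psi_a-\psi_b|\le K|a-b|,\qquad F\{\psi_a\ne1_{C_a}\}\le K/n. \tag{6}$$

Put $\nu_n(a)=\sqrt n\,(F_n-F)\psi_a$ for $|a|\le\rho$. Extend $\nu_n$ to $R^p$ by using its value at the nearest point of this ball. The paths of $\nu_n$ are continuous.

**Lemma 2** *The processes $V=\nu_n$ satisfy*

$$E\exp\frac{|V(a)-V(b)|}{|a-b|^{1/2}}\le K\qquad\text{for all }a\ne b. \tag{7}$$

*Proof:* Projection onto a ball does not increase distances, so assume $|a|,|b|\le\rho$. Put $\delta=|a-b|$ and $Y_i=(\psi_a-\psi_b)(X_i)$. By (6), $|Y_i|\le\sqrt{2n\delta}$ and $EY_i^2\le K\delta$. The independent centered variables $\xi_i=(Y_i-EY_i)/\sqrt{n\delta}$ thus satisfy $|\xi_i|\le3$ and $E\xi_i^2\le K/n$. Since $e^y\le1+y+2y^2$ for $|y|\le3$,

$$E\exp\Big(\pm\sum_{i=1}^n\xi_i\Big)\le(1+2K/n)^n\le e^{2K}.$$

The ratio in (7) is $|\sum\xi_i|$. $\square$

Condition (7) is preserved, with the same constant, by the rescaling $V\mapsto R^{-1/2}V(R\,\cdot)$. The next lemma turns it into uniform bounds. We give $C(R^d)$ the topology of uniform convergence on compact sets.

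**Lemma 3** *Consider the continuous processes $V$ on $R^d$ that vanish at $0$ and satisfy (7) with a given constant. Their laws are tight in $C(R^d)$, and uniformly over them*

$$E\sup_{|a|\le R}|V(a)|\le K\sqrt R\quad(R>0),\qquad E\sup_a\frac{|V(a)|}{1+|a|}\le K. \tag{8}$$

*Proof:* Call two points of the grid $2^{-j}\mathbb Z^d\cap[-1,1]^d$ neighbors if no coordinate differs by more than $2^{-j}$. There are at most $K2^{jd}$ such pairs. Let $\Delta_j$ be the largest absolute increment of $V$ between neighbors. Jensen's inequality and (7) give

$$\exp\big(d^{-1/4}2^{j/2}E\Delta_j\big)\le K2^{jd},\qquad\text{so}\qquad E\Delta_j\le K(j+1)2^{-j/2}.$$

Round $a,b\in[-1,1]^d$ down to each grid. Successive roundings of a point are neighbors in the finer grid. If $|a-b|_\infty\le2^{-k}$, the roundings of $a$ and $b$ at level $k$ are neighbors too. By continuity,

$$E\sup_{|a-b|_\infty\le2^{-k}}|V(a)-V(b)|\le2\sum_{j\ge k}E\Delta_j\le K(k+1)2^{-k/2},$$

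where the supremum is over the cube. The Arzelà–Ascoli criterion gives tightness on this cube, and rescaling gives it on every cube. Taking $k=0$, $b=0$ and rescaling proves the first bound in (8). The second supremum in (8) is at most $\sum_{j\ge0}2^{1-j}\sup_{|a|\le2^j}|V(a)|$, so the second bound follows from the first. $\square$

We next settle existence and uniqueness for the limit.

**Lemma 4** *Almost surely, $Z(x)-\frac\lambda2|x|^2$ has exactly one maximizer.*

*Proof:* The process $Z$ satisfies (7), so by (8) its paths grow at most linearly. Almost surely, then,

$$\Phi(v)=\max_x\big\{Z(x)-\tfrac\lambda2|x|^2+\lambda v'x\big\}$$

is attained for every $v$ and is a finite convex function. If $x$ attains it at $v$, then $\lambda x$ is a subgradient of $\Phi$ at $v$. The maximizer is therefore unique wherever $\Phi$ is differentiable, hence for almost every $v$. By Fubini's theorem there is a nonrandom $v$ for which it is almost surely unique. (The functions with two or more maximizers form a countable union of closed subsets of $C(R^{p-1})$, so the event is jointly measurable.)

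For this $v$, substitute $x=v+y$. Up to terms free of $y$, the expression in braces becomes $Z(v+y)-Z(v)-\frac\lambda2|y|^2$. The process $Z(v+\cdot)-Z(v)$ has the law of $Z$. $\square$

Return now to the estimator. Put $\epsilon=n^{-1/3}$, let $\epsilon x_n$ be the vector of the first $p-1$ coordinates of $u_n$, and let $\epsilon s_n=t_n-t_0$. We must show that $x_n\xrightarrow{\mathcal L}x_{max}$.

By Proposition 1, almost surely $(\epsilon x_n,\epsilon s_n)\to0$ and $u_n=u(\epsilon x_n)$ eventually. For each fixed $x\in R^{p-1}$, with probability tending to one,

$$F_n\psi_{(\epsilon x,\;\epsilon s_n+1/n)}\ \le\ \alpha\ \le\ F_n\psi_{(\epsilon x_n,\;\epsilon s_n)}. \tag{9}$$

This follows from (1): the left side averages caps with threshold above $t_n$, and the right side averages caps containing $C(u_n,t_n)$. Both sides can be expanded by (6) and Lemma 1(ii). For any random $a=(y,s)$ tending to zero in probability,

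$$F_n\psi_a=F(u_0,t_0+s)-\tfrac\lambda2|y|^2+n^{-1/2}\nu_n(a)+o_P(|a|^2)+O_P(1/n). \tag{10}$$

By Lemma 1(i), the shift by $1/n$ in (9) changes the first term of (10) by only $O(1/n)$. The rest of the proof reads off three consequences of (9) and (10).

*The opening.* We have $E\nu_n(0)^2\le1$, and the first bound in (8) applies to $\nu_n-\nu_n(0)$ with $R=\rho$. Hence $\sup_a|\nu_n(a)|=O_P(1)$. Take $x=0$ in (9). On the right, discard the term $-(\frac\lambda2+o_P(1))|\epsilon x_n|^2$, which is nonpositive with probability tending to one. The two inequalities give

$$|F(u_0,t_n)-\alpha|\le O_P(n^{-1/2})+o_P(|t_n-t_0|^2).$$

By (4), $t_n-t_0=O_P(n^{-1/2})$. In particular, $s_n\to0$ in probability.

*The rate for the center.* Define

$$Z_n(a)=\epsilon^{-1/2}\{\nu_n(\epsilon a)-\nu_n(0)\}.$$

These processes satisfy (7) by rescaling, so Lemma 3 applies to them. Compare the two ends of (9) by means of (10). The terms $F(u_0,t_n)$ and $n^{-1/2}\nu_n(0)$ cancel. Dividing by $\epsilon^2=n^{-1/2}\epsilon^{1/2}$, we obtain for each fixed $x$

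$$Z_n(x,s_n+\epsilon^2)-\tfrac\lambda2|x|^2\ \le\ Z_n(x_n,s_n)-\tfrac\lambda2|x_n|^2+o_P(1+|x_n|^2). \tag{11}$$

With $x=0$, the second bound in (8) turns this into

$$\big(\tfrac\lambda2-o_P(1)\big)|x_n|^2\le O_P(1)\,(1+|x_n|).$$

Thus $x_n=O_P(1)$, and the remainder in (11) is $o_P(1)$.

*The limit.* For fixed $x,y$, the increment $Z_n(x,0)-Z_n(y,0)$ is a sum of $n$ independent centered terms bounded by $2\epsilon$. By (6) and Lemma 1(iii), its variance is

$$\epsilon^{-1}\big\{F(C_{(\epsilon x,0)}\triangle C_{(\epsilon y,0)})+O(1/n)+O(\epsilon^2)\big\}\to2c|x-y|.$$

Since $Z_n(0)=0$, polarization shows that the covariances of $Z_n(\cdot,0)$ tend to $\Gamma$. By Lindeberg's theorem, its finite-dimensional distributions tend to those of $Z$.

The pairs $(Z_n,x_n)$ are tight in $C(R^p)\times R^{p-1}$. By Prokhorov's theorem, every subsequence has a further subsequence converging in law to some $(Z_*,x_*)$, and $Z_*(\cdot,0)$ has the law of $Z$. Evaluation $(V,a)\mapsto V(a)$ is continuous and $s_n\to0$ in probability, so (11) passes to the limit:

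$$Z_*(x,0)-\tfrac\lambda2|x|^2\le Z_*(x_*,0)-\tfrac\lambda2|x_*|^2\qquad\text{almost surely}.$$

This holds simultaneously for all rational $x$, and then for all $x$ by continuity. By Lemma 4, $x_*$ has the law of $x_{max}$. Since the first subsequence was arbitrary, $x_n\xrightarrow{\mathcal L}x_{max}$. $\square$

**Proof of Corollary 1**

The first assertion follows from $u_0'u_n\to1$ and the identity

$$n^{2/3}(1-u_0'u_n)(1+u_0'u_n)=|x_n|^2.$$

For the second, take $x=0$ in (9). By (8), (10) and $(x_n,s_n)=O_P(1)$, both ends equal $F(u_0,t_n)+n^{-1/2}\nu_n(0)+O_P(n^{-2/3})$. Then (4) gives

$$g\sqrt n\,(t_n-t_0)=\nu_n(0)+o_P(1).$$

By (6), $\nu_n(0)$ differs from $\sqrt n\,(F_n(u_0,t_0)-\alpha)$ by a centered variable of variance $O(1/n)$. The central limit theorem for the binomial distribution completes the proof. $\square$
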